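\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bT}{\mathbf T}
\newcommand{\bt}{\mathbf t}
\newcommand{\bk}{\mathbf k}
\newcommand{\od}{\overline d}
\newcommand{\tobs}{\mathcal T^{\rm obs}}
\DeclareMathOperator{\Var}{Var}

\title{Gaussian approximation for the mean of random functions:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kassi and Patilea (2025) state a non-asymptotic Gaussian approximation bound for the estimated Fourier coefficients of the mean of a random function. We prove their inequality under weaker assumptions, using only Gaussian integration by parts and the Efron--Stein inequality. As their statement requires, the constant is independent of the test function. They further treat it as independent of the sample sizes and of the number of coefficients. This stronger claim is false. We give counterexamples, and show that our proof yields the sharp dependence on the sample sizes and the sharp powers of the dimension.

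\medskip
\noindent\textbf{Key words:} Control neighbors; Efron--Stein inequality; Functional data; Gaussian interpolation
\end{abstract}

\section{Introduction}\label{sec:intro}

Curves and surfaces are often recorded with noise, at random locations whose number changes from one subject to another. To estimate their mean, \citet{KP2025} pool the observations and compute Fourier coefficients with the \emph{control neighbors} weights of \citet{LPSZ2025}. Their main theorem compares the stochastic part of these estimates with a Gaussian vector. Two kinds of dependence make this delicate. The residuals of one curve are correlated, and each weight involves the design points of all the curves.

Their argument uses the exchangeable pair theorem of \citet{RR2009}, together with asymptotic expansions of mixed moments of the weights up to order four. We know of no other proof. \citet{PS2026} consider the same weights for longitudinal data, but their Gaussian approximation concerns $U$-statistics. \citet{SBBP2024} use stabilization to obtain normal approximation bounds for nearest neighbor matching estimators, with independent observations.

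We condition on the design, which makes the curves independent, and then bound the fluctuations of the conditional covariance. This plan is familiar for nearest neighbor statistics; see \citet{AI2006} and especially \citet{DGLW2018}, who also rely on the Efron--Stein inequality and on the cone argument of \citet{S1977}. The interpolation we use goes back to \citet{S1962}, and we apply it in the manner of \citet{R2013}. The step specific to the present problem is to control the weights, and their changes when a design point is deleted, by one symmetric array built from three nearest neighbors. No expansion of the moments of the weights is then needed, and no smoothness of the model.

Section \ref{sec:setup} recalls the model. Section \ref{sec:infer} states our bound, deduces from it the inequality of Kassi and Patilea, and shows that the constant in that inequality cannot be uniform. The complete proof of the bound is Appendix \ref{app:main}. The counterexamples, which that proof does not use, are verified in Appendix \ref{app:ex}.

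\section{The setup}\label{sec:setup}

Let $X$ be a measurable second order random function on $\mathcal T=[0,1]^D$, with mean $\mu$ and covariance $\gamma$. We write $\|\cdot\|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, $\|\cdot\|_{L^2}$ for the $L^2$ norm of a random variable, and $\langle A,B\rangle=\sum_{p,q}A_{pq}B_{pq}$ for matrices.

\subsection{Data}

The observations are $(Y_{i,m},\bT_{i,m})$, $1\le i\le N$, $1\le m\le M_i$, where the $M_i\geq 1$ are non-random and
$$
Y_{i,m}=\mu(\bT_{i,m})+\eta_{i,m},\qquad \eta_{i,m}=\{X_i-\mu\}(\bT_{i,m})+\sigma(\bT_{i,m})e_{i,m}.
$$
Set
$$
n=\sum_{i=1}^N M_i,\qquad S_2=\sum_{i=1}^N M_i^2,\qquad S_3=\sum_{i=1}^N M_i^3 .
$$
Kassi and Patilea write $\overline M$ for $n$.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}[({A}1)]
\item The $\bT_{i,m}$ are i.i.d., their law $P$ has a density $f\ge C_0>0$ on $\mathcal T$, and $n\ge4$.
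\item The $X_i$ are i.i.d.\ copies of $X$. The $e_{i,m}$ are i.i.d.\ copies of a variable $e$ with mean 0 and variance 1. The curves, the errors and the design are independent.
\item $\sigma^2(\bt)+\gamma(\bt,\bt)\le v<\infty$ for all $\bt\in\mathcal T$.
\end{enumerate}

Kassi and Patilea assume in addition that the paths are continuous, that $f$, $\mu$, $\sigma^2$ and $\gamma$ are H\"older continuous, that $\EE|e|^3<\infty$, and that $m_4(\bt,\mathbf s)=\EE[\{X-\mu\}^2(\bt)\{X-\mu\}^2(\mathbf s)]$ is finite and integrable on $\mathcal T^2$. We call their set of assumptions (KP). In their setting (A3) holds by continuity.

From now on, the pairs $(i,m)$ are numbered $j=1,\dots,n$. The indices of curve $i$ form a set $I_i$, and $j\sim l$ means that $j$ and $l$ belong to the same $I_i$, possibly with $j=l$. We write $\tobs=(\bT_1,\dots,\bT_n)$, and $\eta$ for a variable with the common law of the $\eta_j$.

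\subsection{The weights and the coefficients}

For $l\ne j$, let $\mathcal S_j^{(l)}$ be the Voronoi cell of $\bT_j$ once $\bT_l$ is removed from the design. The control neighbors weights are $w_j/n$, where
\begin{equation}\label{eq:w}
w_j=1+\widehat c_j-\widehat d_j,\qquad \widehat c_j=\sum_{l\ne j}P\big(\mathcal S_j^{(l)}\big),\qquad \widehat d_j=\#\big\{l\neq j:\bT_l\in\mathcal S_j^{(l)}\big\}.
\end{equation}
Let $\phi_0=1$, $\phi_{2k-1}(t)=\sqrt2\sin(2\pi kt)$, $\phi_{2k}(t)=\sqrt2\cos(2\pi kt)$, and let $\phi_\bk$, $\bk\in\mathbb N^D$, be their tensor products. Fix $d\in\mathbb N$, let $\od$ be the number of $\bk$ with $|\bk|_1\le d$, and put $\psi=(\phi_\bk/f)_{|\bk|_1\le d}$. The coordinates of $\psi$ are bounded by $b=2^{D/2}/C_0\geq 1$. The Fourier coefficients of $\mu$ are estimated by $n^{-1}\sum_jw_jY_j\psi(\bT_j)$. The stochastic part of this vector and its covariance matrix are
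$$
W=\frac1n\sum_{j=1}^n w_j\eta_j\psi(\bT_j)\in\RR^{\od},\qquad \Sigma=\EE[WW^\top].
$$

\section{Fourier coefficients inference}\label{sec:infer}

Let $G\sim\mathcal N(0,\Sigma)$ be independent of everything else. For a three times differentiable $h:\RR^{\od}\to\RR$, let $|h|_r$ be the largest uniform norm of a partial derivative of order $r$, and
$$
\Delta(h)=\big|\EE h(W)-\EE h(G)\big|.
$$
Bounds on $\Delta(h)$ are asserted when their right side is finite. Theorem 1 of \citet{KP2025} states that, under (KP),
\begin{equation}\label{eq:KP}
\Delta(h)\le \mathfrak F\,\od\left[\frac{|h|_3}{n^2}+|h|_2\left\{\frac1{n^3}+\frac{S_2}{n^4}\right\}^{1/2}\right],
\end{equation}
for some $\mathfrak F$ independent of $h$.

\subsection{The Gaussian approximation bound}

Our bound mixes second and third moments, as in the usual proof of Lindeberg's theorem.

\begin{theorem}\label{th:main}
Assume (A1) to (A3). There is a constant $K$, depending only on $D$, $C_0$ and $v$, such that for all $N$, $M_1,\dots,M_N$, $d$ and all three times differentiable $h$,
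$$
\Delta(h)\le K\sum_{i=1}^N\EE\min\big\{|h|_2\,\zeta_i^2,\ |h|_3\,\zeta_i^3\big\},\qquad\text{where}\quad \zeta_i=\frac{\od M_i}{n}(1+|\eta|).
$$
\end{theorem}

Put $K_r=K\,\EE(1+|\eta|)^r$, and note that $K_2<\infty$ by (A3). Keeping either term of the minimum gives
\begin{equation}\label{eq:two}
\Delta(h)\le K_2\,\od^{\,2}|h|_2\frac{S_2}{n^2}\qquad\text{and}\qquad \Delta(h)\le K_3\,\od^{\,3}|h|_3\frac{S_3}{n^3}.
\end{equation}
Comparing these with the two terms of \eqref{eq:KP}, we obtain the following.

\begin{corollary}\label{cor:KP}
Under (A1) to (A3), and hence under (KP), inequality \eqref{eq:KP} holds with $\mathfrak F=K_2\,\od\,S_2^{1/2}$. If $\EE|\eta|^3<\infty$, it also holds with $\mathfrak F=K_3\,\od^{\,2}S_3/n$, even without the term in $|h|_2$.
\end{corollary}

The first assertion is the theorem of Kassi and Patilea as literally stated, but it says little, since its constant grows with $n$. The second is the informative one. For fixed $d$ and bounded $M_i$, it gives \eqref{eq:KP} with a constant free of the sample sizes.

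\begin{remark}
Suppose $d$ is fixed and $\EE|\eta|^3<\infty$. By \eqref{eq:two}, the error for the normalized vector $nS_2^{-1/2}W$ is at most a constant times $|h|_3S_3/S_2^{3/2}$. If all the $M_i$ are equal, this is $|h|_3N^{-1/2}$, in the sparse and in the dense regime alike.
\end{remark}

\subsection{The constant cannot be uniform}

After their theorem, Kassi and Patilea describe $\mathfrak F$ through quantities that involve neither $d$ nor the sample sizes, and their corollaries use it in this way. We do not prove \eqref{eq:KP} in this uniform sense, because it is false, for three separate reasons.

\begin{proposition}\label{prop:ex}
Let $D=1$ and $f\equiv1$. Each of the following holds in some model satisfying (KP), with $c>0$ an absolute constant.
\begin{enumerate}[(i)]
\item \emph{(Sample sizes.)} Here $d=0$ and $\eta$ has moments of all orders. For every choice of $N$ and $M_1,\dots,M_N$, there is a function $h(x)=\sin(\lambda x)$, $\lambda>0$, with $\Delta(h)\ge c|h|_3S_3/n^3$. For this function, \eqref{eq:KP} requires $\mathfrak F\ge c(S_3/n)^{1/2}$.
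\item \emph{(Dimension.)} Here $\eta$ is bounded. Fix the sample sizes and $\kappa<1$. There are functions $h_d$ such that $\Delta(h_d)\to1$ and $\od^{\,2\kappa}|h_d|_2+\od^{\,3\kappa}|h_d|_3\to0$, as $d\to\infty$ through even values.
\item \emph{(Moments.)} Here $d=0$ and all $M_i=1$. For infinitely many $n$, \eqref{eq:KP} requires $\mathfrak F\ge cn^{1/6}$.
\end{enumerate}
\end{proposition}

By (i), the factor $S_3/n^3$ in \eqref{eq:two} is sharp for all sample sizes. By (ii), neither power of $\od$ in \eqref{eq:two} can be lowered. By (iii), the integrability of $m_4$ on $\mathcal T^2$ cannot replace the third moment in the second assertion of Corollary \ref{cor:KP}. Its integrability on the diagonal would do, since under (KP) this implies $\EE|\eta|^3<\infty$.

Now consider any family of sample sizes. Corollary \ref{cor:KP} and (i) show that \eqref{eq:KP} holds with $\mathfrak F$ bounded along this family, for every fixed $d$ and every model with $\EE|\eta|^3<\infty$, \emph{if and only if} $S_3/n$ is bounded. Thus our proof gives the announced rate for all the sample sizes for which it is valid.

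\begin{remark}
The pair $(W,W')$ in the original argument is obtained by redrawing a single residual in a single coordinate. This alters the correlations, so the pair is not exchangeable in general. For instance, take $N=1$, $d=0$, $f\equiv1$, $\sigma\equiv0$, and let $X$ be a random sign, constant in $\bt$. Then $\EE W^2=1$, whereas $\EE W'^2=1-2/n+O(n^{-2})$. The confidence regions of Kassi and Patilea are derived from the uniform version of \eqref{eq:KP} with $d\to\infty$, and so need a separate justification. We make no claim about them.
\end{remark}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

The constants in $\lesssim$ depend only on $D$, $C_0$ and $v$. We use the Efron--Stein inequality in the following form \citep[Section 3.1]{BLM2013}. If $Q$ and $Q^{(1)},\dots,Q^{(n)}$ are square integrable functions of the independent variables $\bT_1,\dots,\bT_n$, and $Q^{(r)}$ does not depend on $\bT_r$, then $\Var Q\le\sum_r\EE(Q-Q^{(r)})^2$.

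Let $R_j(\bt)=\#\{l:\|\bt-\bT_l\|\le\|\bt-\bT_j\|\}$ be the rank of $\bT_j$ as seen from $\bt$, and let $\nu=nP+\sum_l\delta_{\bT_l}$. Almost surely, there are no ties for $\nu$-almost all $\bt$, and \eqref{eq:w} reads
\begin{equation}\label{eq:rank}
w_j=1+(n-1)P(R_j=1)+P(R_j=2)-\#\{l:R_j(\bT_l)=2\}.
\end{equation}
Define
$$
\mathcal C_j=\{\bt\in\mathcal T:R_j(\bt)\le3\},\qquad U_j=\nu(\mathcal C_j),\qquad U_{jr}=\nu(\mathcal C_j\cap\mathcal C_r).
$$
Since $\bT_j\in\mathcal C_j$, and $\nu$-almost every point lies in exactly three of the $\mathcal C_r$,
\begin{equation}\label{eq:U}
\max\{1,|w_j|\}\le U_j,\qquad U_{jr}=U_{rj}\le U_j,\qquad \sum_{r=1}^nU_{jr}=3U_j .
\end{equation}

\begin{lemma}\label{lem:mom}
For each $q\ge1$, $\EE[U_j^q\mid\bT_j]$ is bounded by a constant depending only on $q$ and $D$.
\end{lemma}

\begin{proof}
Condition on $\bT_j$. Cover $\RR^D\setminus\{\bT_j\}$ by cones with apex $\bT_j$ (apex excluded), in each of which all angles are less than $\pi/3$. Their number depends only on $D$. If $\bt$ and $\bT_l$ lie in the same cone $\Gamma$ and $\|\bT_l-\bT_j\|\le\|\bt-\bT_j\|$, then $\bt$ is closer to $\bT_l$ than to $\bT_j$. Hence, for $\bt\in\mathcal C_j\cap\Gamma$, at most two design points of $\Gamma$ lie within distance $\|\bt-\bT_j\|$ of $\bT_j$.

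It follows that $\mathcal C_j\cap\Gamma$ contains at most two design points. It also follows that, if $P(\mathcal C_j\cap\Gamma)>u$, then the sector $\{\bt\in\Gamma:\|\bt-\bT_j\|\le x\}$ of $P$-measure $u$ contains at most two design points. The number $B$ of design points in this sector is binomial with parameters $n-1$ and $u$, so
$$
\PP\big(P(\mathcal C_j\cap\Gamma)>u\mid\bT_j\big)\le4\,\EE\, 2^{-B}=4(1-u/2)^{n-1}\le4e^{-nu/4}.
$$
The lemma follows because $U_j\le1+\sum_\Gamma\{2+nP(\mathcal C_j\cap\Gamma)\}$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $Q=\sum_{j\sim l}w_jw_l\,g_{jl}(\bT_j,\bT_l)$, with measurable functions $|g_{jl}|\le1$. Then $\EE|Q|\lesssim S_2$ and $\Var Q\lesssim S_3$.
\end{lemma}

\begin{proof}
The sum has $S_2$ terms, so the first bound follows from Lemma \ref{lem:mom}. Put $w_r^{(r)}=0$. For $j\ne r$, define $w_j^{(r)}$ by \eqref{eq:rank} with $\bT_r$ deleted from the design, keeping the factor $n-1$. The deletion changes the contribution of a point $\bt$ to \eqref{eq:rank} only if $R_r(\bt)<R_j(\bt)\le3$; this also covers the loss of the term $l=r$. Such points lie in $\mathcal C_j\cap\mathcal C_r$. At each of them the $P$-integrand changes by at most $n$, and the contribution to the count by at most 1. Therefore
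$$
|w_j-w_j^{(r)}|\le U_{jr}\qquad\text{and}\qquad|w_j^{(r)}|\le2U_j,
$$
and these bounds hold for $j=r$ too.

Define $Q^{(r)}$ like $Q$, with the $w_j^{(r)}$ in place of the $w_j$. It does not depend on $\bT_r$, and $|Q-Q^{(r)}|\le3\sum_jU_{jr}\sum_{l:l\sim j}U_l$. Write $m_j=M_i$ for $j\in I_i$. By the Cauchy--Schwarz inequality, in $j$ and then in $l$, and by \eqref{eq:U},
$$
(Q-Q^{(r)})^2\le27\,U_r\sum_{j\sim l}m_jU_{jr}U_l^2\le27\sum_{j\sim l}m_jU_{jr}(U_r^3+U_l^3).
$$
Exchanging $\bT_j$ and $\bT_r$ shows that $\EE[U_{jr}U_r^3]=\EE[U_{jr}U_j^3]$. We sum over $r$ using \eqref{eq:U}, and apply the Efron--Stein inequality and Lemma \ref{lem:mom}:
\[
\Var Q\le81\sum_{j\sim l}m_j\,\EE\big[U_j^4+U_jU_l^3\big]\lesssim\sum_{j\sim l}m_j=S_3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $a=\od/n$, $\rho(x)=\min\{2|h|_2,|h|_3x\}$ with $\rho(0)=0$, and $\Psi(x)=x^2\rho(x)$. Each entry of $\nabla^2h(x)-\nabla^2h(y)$ is bounded by $\rho(|x-y|_1)$. Since $\rho$ is nondecreasing and $\rho(x)/x$ is nonincreasing, we have, for nonnegative arguments and $c\geq 1$,
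\begin{equation}\label{eq:Psi}
\Psi(cx)\le c^3\Psi(x),\qquad x^2\rho(y)\le\Psi(x)+\Psi(y),\qquad \Psi\Big(\frac1m\sum_{j=1}^mx_j\Big)\le\frac8m\sum_{j=1}^m\Psi(x_j).
\end{equation}
For the last inequality, average $\Psi(x_j)\ge(x_j/y-1)\Psi(y)$, with $y$ half the mean of the $x_j$.

Write $W=\sum_i\xi_i$, where $\xi_i=n^{-1}\sum_{j\in I_i}w_j\eta_j\psi(\bT_j)$. Given $\tobs$, the $\xi_i$ are independent and centered. We have $|\xi_i|_1\le M_i^{-1}\sum_{j\in I_i}bU_j\,aM_i|\eta_j|$, and $U_j$ and $\eta_j$ are independent given $\bT_j$. So \eqref{eq:Psi} and Lemma \ref{lem:mom} yield
\begin{equation}\label{eq:xi}
\EE\Psi(|\xi_i|_1)\lesssim\EE\Psi(aM_i|\eta|).
\end{equation}

\emph{Interpolation.} Let $G_s=\sqrt s\,W+\sqrt{1-s}\,G$, which has covariance $\Sigma$. If the bound to be proved is finite, then either $|h|_2<\infty$ and $W\in L^2$, or $|h|_3<\infty$ and $W\in L^3$. In both cases we may differentiate under the expectation for $0<s<1$, and Gaussian integration by parts gives
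\begin{equation}\label{eq:der}
2\frac{\rm d}{{\rm d}s}\EE h(G_s)=\sum_{i=1}^N s^{-1/2}\,\EE\big[\xi_i^\top\nabla h(G_s)\big]-\EE\big\langle\Sigma,\nabla^2h(G_s)\big\rangle .
\end{equation}
Let $G_{s,i}=G_s-\sqrt s\,\xi_i$. Build $\xi_i'$ like $\xi_i$, on the same design but with a new curve and new errors. Given $\tobs$, the vectors $\xi_i$ and $\xi_i'$ are i.i.d., centered and independent of $G_{s,i}$. Hence
\begin{multline*}
s^{-1/2}\,\EE\big[\xi_i^\top\nabla h(G_s)\big]-\EE\big[\xi_i'^\top\nabla^2h(G_s)\xi_i'\big]\\
=\int_0^1\EE\Big[\xi_i^\top\big\{\nabla^2h(G_{s,i}+u\sqrt s\,\xi_i)-\nabla^2h(G_{s,i})\big\}\xi_i\Big]{\rm d}u\\
-\EE\Big[\xi_i'^\top\big\{\nabla^2h(G_s)-\nabla^2h(G_{s,i})\big\}\xi_i'\Big].
\end{multline*}
In absolute value this is at most $\EE[(|\xi_i|_1^2+|\xi_i'|_1^2)\rho(|\xi_i|_1)]\le3\,\EE\Psi(|\xi_i|_1)$. Moreover, $\sum_i\EE[\xi_i'^\top\nabla^2h(G_s)\xi_i']=\EE\langle\widehat\Sigma,\nabla^2h(G_s)\rangle$, where $\widehat\Sigma=\EE[WW^\top\mid\tobs]$. Since $\EE\widehat\Sigma=\Sigma$, we deduce from \eqref{eq:xi} and \eqref{eq:der} that
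\begin{equation}\label{eq:der2}
\Big|\frac{\rm d}{{\rm d}s}\EE h(G_s)\Big|\lesssim\sum_{i=1}^N\EE\Psi(aM_i|\eta|)+\Big|\EE\big\langle\widehat\Sigma-\Sigma,\nabla^2h(G_s)-\nabla^2h(0)\big\rangle\Big|.
\end{equation}

\emph{The conditional covariance.} The entries of $\widehat\Sigma$ are
$$
\widehat\Sigma_{pq}=\frac1{n^2}\sum_{j\sim l}w_jw_l\big\{\gamma(\bT_j,\bT_l)+\delta_{jl}\sigma^2(\bT_j)\big\}\psi_p(\bT_j)\psi_q(\bT_l),
$$
and the coefficient of $w_jw_l$ in the sum is bounded by $vb^2$. Lemma \ref{lem:var} gives
$$
\|\widehat\Sigma_{pq}-\Sigma_{pq}\|_{L^2}\lesssim S_3^{1/2}/n^2,\qquad \big\||G_s|_1\big\|_{L^2}\le\sum_p\Sigma_{pp}^{1/2}\lesssim aS_2^{1/2}.
$$
In particular, $\|\rho(|G_s|_1)\|_{L^2}\lesssim\rho(aS_2^{1/2})$. By the Cauchy--Schwarz inequality for each of the $\od^{\,2}$ entries, the last term of \eqref{eq:der2} is at most a constant times
$$
a^2S_3^{1/2}\rho\big(aS_2^{1/2}\big)\le\sum_{i=1}^Na^2M_i^2\,\frac{M_i}{S_2^{1/2}}\,\rho\big(aS_2^{1/2}\big)\le\sum_{i=1}^N\Psi(aM_i).
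$$
Here we used $S_2\le S_3$, and then $M_i\le S_2^{1/2}$ and the monotonicity of $\rho(x)/x$. Thus the right side of \eqref{eq:der2} is $\lesssim\sum_i\EE\Psi(\zeta_i)$. Integrating over $s\in(0,1)$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Three facts follow from \eqref{eq:w}. First, $\sum_jw_j=n$, because $\sum_j\widehat c_j=\sum_j\widehat d_j=n$. Second, $\EE[w_j\mid\bT_j]=1$, because $\mathcal S_j^{(l)}$ does not depend on $\bT_l$. Third, $w_j\ge-1$ when $D=1$, because then $\widehat d_j\le2$.

\begin{proof}[Proof of (i)]
Let $\sigma\equiv0$, and let $X$ be constant in $t$, with $X+1$ Poisson of mean 1. For $\epsilon\in(0,1)$ to be chosen, put
$$
\lambda=\frac{\epsilon n}{S_2^{1/2}},\qquad a_i=\frac{\lambda M_i}{n},\qquad\beta=\sum_ia_i^3=\frac{\lambda^3S_3}{n^3},\qquad\overline w_i=\frac1{M_i}\sum_{j\in I_i}w_j,\qquad u_i=a_i\overline w_i .
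$$
Then $\sum_ia_i^2=\epsilon^2$, $\beta\le\epsilon^3$ and $\lambda W=\sum_iu_iX_i$. The Poisson characteristic function gives
$$
\EE[\sin(\lambda W)\mid\tobs]=-e^{-A}\sin B,\qquad A=\sum_i(1-\cos u_i),\quad B=\sum_i(u_i-\sin u_i).
$$
By Lemma \ref{lem:mom}, $\|A\|_{L^2}\lesssim\epsilon^2$ and $\|B\|_{L^2}\lesssim\beta$. For $x\ge-1$ we have $4x^3-3x+1=(x+1)(2x-1)^2\ge0$, so $\EE\overline w_i^3\ge1/2$. Since $u-\sin u\ge u^3/6-u^4/24$, it follows that $\EE B\ge\beta/12-O(\epsilon\beta)$. Now $e^{-A}\sin B\ge B-A|B|-B^2$ and $\EE\sin(\lambda G)=0$. Taking for $\epsilon$ a small absolute constant, we get for $h(x)=\sin(\lambda x)$
$$
\Delta(h)\ge\frac\beta{24}=\frac{|h|_3S_3}{24n^3}.
$$
For this $h$, the bracket in \eqref{eq:KP} is $\lesssim\lambda^3S_2/n^3$. Hence $\mathfrak F\gtrsim S_3/S_2\ge(S_3/n)^{1/2}$, because $S_2^2\le nS_3$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $X\equiv0$, $\sigma\equiv1$, and let $e$ be a random sign. Choose an even $p\ge4$ with $1-1/p>\kappa$. In this proof, constants may depend on $p$ and $n$. Let $\chi:\RR\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[(2n)^{-p},\infty)$. With $\od=d+1$ and $\lambda=\od^{\,-1+1/p}$, define
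$$
F_x(t)=\sum_{k=0}^dx_k\phi_k(t),\qquad J(x)=\int_0^1\{\lambda F_x(t)\}^p\,{\rm d}t,\qquad h_d=\chi\circ J .
$$
By H\"older's inequality, the partial derivatives of $J$ of order $r\le3$ are $O(\lambda^r)$ on $\{J\le1\}$. Elsewhere $h_d$ is constant. So $|h_d|_r\lesssim\lambda^r$, and $\od^{\,r\kappa}|h_d|_r\to0$ for $r=2,3$.

For even $d$, we have $F_W(t)=n^{-1}\sum_jw_je_j\mathcal D(t-\bT_j)$, where $\mathcal D(u)=\sin(\pi\od u)/\sin(\pi u)$ is the Dirichlet kernel and $\int_0^1\mathcal D^2=\od$. By Lemma \ref{lem:mom}, the Gaussian variable $F_G(t)$ has variance $\EE F_W^2(t)\lesssim\od$. Therefore
$$
\EE h_d(G)\lesssim\EE J(G)\lesssim\od^{\,1-p/2}\to0 .
$$
On the other hand, some $j$ has $w_j\ge1$. On the interval $|t-\bT_j|\le1/(2\od)$ we have $\mathcal D(t-\bT_j)\ge2\od/\pi$, while the other terms of $F_W(t)$ almost surely stay bounded as $d\to\infty$. Thus $\liminf_d J(W)\ge\{2/(\pi n)\}^p>(2n)^{-p}$ almost surely, and $\EE h_d(W)\to1$.
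\end{proof}

\begin{proof}[Proof of (iii)]
Let $\sigma\equiv0$ and $\tau(x)=\max\{0,1-|2x-1|\}$. Let $\PP(L=k)=2^{-k}$ for $k\ge1$. Given $L$, let $V$ be uniform on $[1/(3L),2/(3L)]$. With an independent random sign $\theta$, set
$$
X(t)=\theta\,8^L\,\tau\big(64^L(t-V)\big).
$$
The paths are continuous and vanish outside $[1/(3L),1/L]$. So each $X(t)$ is bounded and centered, and $m_4$ is finite. Also $\iint m_4=\EE(\int X^2)^2\le1$. Since $\PP(X(s)\ne0\mid L=k)\le3k\,64^{-k}$ and $|\tau(x)-\tau(y)|\le2|x-y|^{1/12}$,
$$
|\gamma(s,t)-\gamma(s,t')|\le\sum_{k\ge1}6k\,2^{-k/2}\,|t-t'|^{1/12}.
$$
Thus (KP) holds.

Take $n=8^k/4$ with $k$ large, and let $q=\PP(|\eta|\ge2n)$. Then $q\ge2^{-k}64^{-k}/2\gtrsim n^{-7/3}$, and $q\lesssim n^{-2}$ by Chebyshev's inequality. From $\EE[w_j\mid\bT_j]=1$, Lemma \ref{lem:mom} and the Cauchy--Schwarz inequality, we get $\PP(w_j\ge1/2\mid\bT_j)\gtrsim1$. So the events $E_j=\{w_j\ge1/2,\ |\eta_j|\ge2n\}$ satisfy $\PP(E_j)\gtrsim q$, and $\PP(E_j\cap E_l)\le q^2$ for $j\ne l$.

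Given $\tobs$, the summands $w_j\eta_j/n$ of $W$ are independent and symmetric. L\'evy's inequality \citep[Proposition 2.3]{LT1991} and Bonferroni's inequality give
$$
2\,\PP(|W|\ge1)\ge\PP\Big(\max_j|w_j\eta_j|/n\ge1\Big)\ge\sum_j\PP(E_j)-n^2q^2\gtrsim n^{-4/3}.
$$
Fix a smooth $h:\RR\to[0,1]$ which vanishes near 0 and equals 1 for $|x|\ge1$. Then $\EE h(G)\lesssim\EE G^4\lesssim n^{-2}$, so $\Delta(h)\gtrsim n^{-4/3}$. The bracket in \eqref{eq:KP} is $O(n^{-3/2})$, whence $\mathfrak F\gtrsim n^{1/6}$.
\end{proof}

\end{document}
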